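# Implementing the Base-2 Exponential Mechanism with Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilvento's base-2 implementation of the exponential mechanism defeats floating point attacks by computing every sum exactly. Its working precision grows linearly with the range $R$ of the utilities, so choosing a 20-bit answer can involve numbers with tens of thousands of bits.

Is this precision necessary? We show that it is, if the output distribution must be exact. Every exact program that flips fair coins and consults the utilities a bounded number of times needs $\Omega(R)$ bits of memory, however large that bound is.

Almost all of this memory disappears once any error is allowed. For a broad range of parameters, one-pass sampling with total variation error $\delta$ takes $\log R+\log\log(1/\delta)\pm O(1)$ bits of state, and we prove both the upper and the lower bound. The error need not affect privacy. We give a short program on word-sized integers that has exactly the pure privacy guarantee of the mechanism, and whose error falls doubly exponentially in the word size. The same methods give tight bounds for ordinary reservoir sampling.

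## 1 Introduction

Proofs of differential privacy (DP) [9] usually assume real arithmetic, and rounding can invalidate them [18]. Ilvento [13] showed that this danger extends to the exponential mechanism [17], where underflow and truncated addition can remove outcomes from the support. The remedy proposed there is to work in base 2 and never round a weight or a sum. For $N$ outcomes with utilities in $[0,R]$, this takes a precision linear in $R$. Utilities must therefore be clamped, and every addition becomes slower as the range grows.

One might blame the sampling method, since there are exact samplers that never form a sum. Each of them, however, gives something up. Rejection sampling uses little memory, but may consult the data any number of times. Noisy max with lazily refined Gumbel noise reads the data once, but has no worst-case bound on its precision. Could a better algorithm avoid both defects?

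In this work, we determine how much memory the mechanism requires. With the privacy parameter fixed, our contributions are:

1. **Exact sampling needs the full precision.** The bound holds for one-pass samplers with arbitrary coins, and for fair-coin programs with any bounded number of reads. Ilvento's dependence on $R$ is optimal up to a factor of about two.
2. **Error $\delta$ costs only $\log\log(1/\delta)$ bits.** The optimal number of states of a one-pass sampler is $\Theta(R\log(1/\delta))$. Rounding the running total to a relative accuracy of $\delta$ would instead spend $\log(1/\delta)$ bits on the mantissa.
3. **Exact privacy comes at no further cost.** It is compatible with the optimal number of states. It is also achieved by an explicit fair-coin program that uses $O(\log N+\log R+\log\log(1/\delta))$ bits in total.

For example, take weights $2^{-u}$, $N=2^{20}$ and $R=2^{16}$. An exact one-pass sampler must carry at least 65,552 bits from one outcome to the next. An exactly private sampler with error below $2^{-980}$ needs only 27.

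### 1.1 Differential Privacy Preliminaries

We write $\log$ for $\log_2$. The input is a vector $u\in\{0,\dots,R\}^N$ of utilities, and lower utility is better. Non-integer utilities can first be rounded as in [13]. The privacy parameter $\eta$ satisfies
$$b:=2^{-\eta}=a/q,\qquad 0<a<q,\qquad \gcd(a,q)=1.$$
Asymptotic notation hides constants that depend only on $\eta$.

**Mechanism 1** (Base-2 exponential mechanism [13]). Give outcome $i$ the weight $b^{u_i}$, and output $i$ with probability $p_u(i)=b^{u_i}/\sum_j b^{u_j}$.

If $\|u-u'\|_\infty\le\alpha$ for a positive integer $\alpha$, then $p_u(i)\le 2^{2\alpha\eta}p_{u'}(i)$. We call a sampler *exactly private* if its output probabilities satisfy all of these inequalities. It is *$\delta$-accurate* if on every input its output is within total variation distance $\delta$ of $p_u$. It is *exact* if it is $0$-accurate.

Ilvento's parameters $\eta=-z\log(x/2^y)$, with $x$ odd, have $q=2^{yz}$. The precision prescribed in [13] is then at most $2(R+1)\log q+N$.

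#### Measuring memory

We use two models. The first charges only for the accumulator, that is, for the information carried between outcomes.

**Definition 1.1** (One-pass sampler). A one-pass sampler has $M$ states and a write-only output register. It reads $u_1,\dots,u_N$ in order. At step $i$ it draws a new state, and possibly an index to write in the register. This draw may have any distribution determined by $i$, $u_i$ and the current state. The output is the final content of the register.

The second model charges for all memory, but allows random access.

**Definition 1.2** (Finite program). A finite program has $M$ states, of three kinds:

- A *coin state* moves to one of two successors according to a fair coin.
- A *read state* reads a specified $u_i$ and moves to a successor determined by its value.
- A *halting state* outputs a specified index.

The program must halt with probability 1. It has *bounded reads* if, for some finite $T$, no run makes more than $T$ reads.

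In both models we say that the algorithm uses $\log M$ bits. A finite program that reads the utilities once, in order, is a special case of a one-pass sampler.

#### Related work

Four lines of work are relevant. First, weighted sampling in one pass can be done with a running total [6] or with a race of random keys [10, 15]. Our algorithms start from the race. The closest earlier space bound we know is that of Bhattacharya, Issac, Jaiswal and Kumar [5]. They use $O(w+\log(N/\delta))$ bits for $w$-bit weights and error parameter $\delta$, and they prove lower bounds on the number of random bits. In our setting $w=\Theta(R)$, so we improve the dependence on both $R$ and $\delta$ exponentially.

Second, Gronemeier and Sauerhoff [12] combine reservoir sampling with an approximate counter. Nelson and Yu [19] show that counting with relative error $\gamma$ and failure probability $\delta$ takes $O(\log\log n+\log(1/\gamma)+\log\log(1/\delta))$ bits, and prove a matching lower bound. Sampling through such a counter turns $\gamma$ into sampling error. Our results show that sampling can avoid the $\log(1/\gamma)$ term.

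Third, space lower bounds for sampling are known for streams with deletions [14], and for samplers that must be nearly optimal in their use of entropy [8]. Neither restriction is present here.

Finally, our lower bounds borrow ideas from other areas. Rank bounds for the reciprocal of a sum appear in proof complexity [11], and the singular values of Cauchy matrices are well studied [3]. Alekseev [1] proves a lower bound by forcing every small prime to divide one integer. Ben Dov, David, Naor and Tzalik [4] use the denominators of a distribution to study timing-resistant sampling.

## 2 Ruling Out Small Exact Implementations

Both of our lower bounds start from the fact that the total weight can take a long run of equally spaced values. This needs proof when $a>1$, because the weights are then not the place values of a number system.

**Lemma 2.1.** Let $r\ge1$ and $n\ge4qr$. There are at least $nq^{r-1}/2+1$ consecutive nonnegative integers $Q$ such that
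$$nb^r+(1-b)q^{1-r}Q$$
is the total weight of some $n$ utilities in $\{0,\dots,r\}$.

The proofs of all results in this section appear in the Appendix.

### 2.1 Sampling in one pass

Suppose the first half of the input has total weight $x$ and the second half has total weight $y$. The mechanism selects from the first half with probability $x/(x+y)$. Up to a scaling of its rows, this is a Cauchy matrix, which has full rank. A sampler with few states can only produce a matrix of low rank. If the totals are well separated, a small error cannot lower the rank.

**Lemma 2.2.** Let $N=2n$. Let $x_1<\dots<x_m$ be total weights of $n$-tuples of utilities, with $\ln(x_{i+1}/x_i)\ge h>0$ for all $i<m$. If
$$4m^2e^{\pi^2/h}\,\delta<1,$$
then every $\delta$-accurate one-pass sampler has at least $m/2$ states.

Combining the two lemmas gives the following bounds.

**Proposition 2.3.** Let $N$ be even, and consider a one-pass sampler with $M$ states.

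(a) If the sampler is exact and $N\ge8qR$, then $M\ge Nq^{R-1}/8$.

(b) Let $1\le r\le R$, $N\ge 8qr$ and $0<\delta\le(2R)^{-3}$. If the sampler is $\delta$-accurate, then
$$M=\Omega\big((R-r+1)\min\{\log(1/\delta),\,Nq^r\}\big).$$

### 2.2 Sampling with many reads

One might hope to escape Proposition 2.3 by making more passes, for instance by recomputing a few digits of the total in each. The rank argument does weaken with every pass. However, a different obstruction does not depend on the number of passes at all.

**Proposition 2.4.** Let $R\ge3$ and $N\ge4qR$. Every exact finite program with bounded reads has at least $Nq^{R-1}/8$ states.

Informally, everything a program does between two reads is described by probabilities with one common denominator $D\le4^M$. A bounded number of reads can only raise $D$ to a power, which introduces no new prime factors. Yet almost every prime up to $Nq^{R-1}/2$ appears in the denominator of some $p_u(i)$. All of these primes must divide $D$.

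The hypothesis of bounded reads cannot be dropped. Rejection sampling first finds $\mu=\min_i u_i$. It then draws uniform indices $i$ until one is accepted, which happens with probability $b^{u_i-\mu}$. This is exact and uses $O(\log N+\log R)$ bits.

If $N$ is too small for these propositions, we can restrict the utilities to a range of length $\lfloor N/(8q)\rfloor$. Exact sampling therefore always costs $\Omega(\min\{R,N\})$ bits, up to an additive constant.

## 3 Implementing the Exponential Mechanism with Small Memory

We now turn to algorithms. There are three ingredients:

1. **Counting ties.** Random keys can be rounded to powers of two without changing the output distribution, provided that ties are broken with the right multiplicities.
2. **Restoring exact privacy.** Since accuracy is so cheap, we can make the error small enough to hide under a slight chance of a uniform output.
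3. **Tickets.** A variant needs only small integers and fair coins, and it is exactly private at every accuracy.

### 3.1 Counting ties

Consider any positive weights $w_1,\dots,w_N$ with total at most 1 and with $w_1\ge1/\rho$. For Mechanism 1 we take $w_i=b^{u_i}/N$ and $\rho=Nb^{-R}$.

Give outcome $i$ an independent Poisson process of rate $w_i$ on $(0,\infty)$. The owner of the first point has the desired distribution. Rather than locate that point precisely, divide the line into *bands* $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. We remember only the first occupied band and the number of points in it.

**Algorithm 1** (Band sampler)

```
j ← ∞;  K ← 0
for i = 1, ..., N:
    draw (j_i, J_i): the first band occupied by a Poisson process
                     of rate w_i, and its number of points there
    if j_i < j:   j ← j_i;  K ← 0
    if j_i = j:   K ← K + J_i;  with probability J_i/K write i
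```

The count $K$ is rarely large, because many points would have to fall in the upper half of an interval while none fell in the lower half.

**Lemma 3.1.** Algorithm 1 outputs $i$ with probability exactly $w_i/\sum_j w_j$. Let $B\ge1$ be an integer and put $L=\lceil\log(\rho B)\rceil$. Except with probability $(L+2)2^{-B}$, we have $j\le L$ and $K\le B$ after every step.

The proof appears in the Appendix. To bound the memory in the worst case, we move to an idle state, which never writes, as soon as $j>L$ or $K>B$. The resulting sampler has $(L+1)B+2$ states and error at most $(L+2)2^{-B}$. Notice that one more bit of memory doubles $B$, and so roughly squares the error.

### 3.2 Restoring exact privacy

Truncating Algorithm 1 may violate pure DP. We repair this by mixing with the uniform distribution, a device also used by Balcer and Vadhan [2].

**Lemma 3.2.** Let $0<\delta<1$ and $\tau\le(1-b)\delta/(2N)$. A $\tau$-accurate one-pass sampler can be made $\delta$-accurate and exactly private by adding one state.

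*Proof.* At the first step, with probability $\beta=\delta/2$, write a uniform index and become idle. The error is at most $\beta+\tau\le\delta$.

Let $P_u$ be the original output distribution, let $\|u-u'\|_\infty\le\alpha$, and put $\lambda=b^{-2\alpha}$. Accuracy gives $P_u(i)-\lambda P_{u'}(i)\le(1+\lambda)\tau$. Moreover,
$$\frac{\lambda-1}{\lambda+1}\ge\frac{1-b^2}{1+b^2}\ge1-b,$$
so $(1+\lambda)\tau\le(\lambda-1)\beta/N$. Hence
$$(1-\beta)P_u(i)+\beta/N\le\lambda\big((1-\beta)P_{u'}(i)+\beta/N\big).\qquad\square$$

### 3.3 Sampling with tickets

Definition 1.1 does not charge for drawing $(j_i,J_i)$, whose probabilities are irrational. Our second algorithm is designed to be run on an actual machine.

Give outcome $i$ a number $n_i$ of *tickets*, chosen independently of the data. Imagine that each of its tickets carries an independent *mark*, uniform in $(0,b^{-u_i}]$, and that the smallest mark wins. Algorithm 2 simulates this without generating any marks. It keeps the best utility $m$ among ticket holders so far, and the number $K$ of marks in $(0,b^{-m}]$.

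**Algorithm 2** (Ticket sampler)

```
m ← ∞;  K ← 0;  out ← 1
for i = 1, ..., N:
    read u_i;  draw n_i independently of the data
    repeat n_i times:
        if u_i < m:   K ← Binomial(K, b^(m − u_i));  m ← u_i
        with probability b^(u_i − m):
            K ← K + 1
            with probability 1/K:  out ← i
return out
```

**Lemma 3.3.** Algorithm 2 is exactly private for every data-independent distribution of $(n_1,\dots,n_N)$. If the $n_i$ are independent Poisson variables with mean $\Lambda$, then it is $e^{-\Lambda}$-accurate.

The proof appears in the Appendix. As with the randomized rounding of [13], privacy holds for each fixed value of the auxiliary randomness. An inexact Poisson generator can therefore affect accuracy, but not privacy. The proof also makes no use of the bound $R$, so clamping is needed only to make a utility fit in a register.

With one ticket per outcome, the algorithm is noisy max with exponential noise, which is the permute-and-flip mechanism [7, 16]. A Poisson number of repetitions has been used in private selection before, for a different purpose, by Papernot and Steinke [20].

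### 3.4 Putting it all together

**Theorem 3.4.** Let $N$ be even, with $8qR\le N\le2^R$.

1. The smallest exact one-pass sampler has $\Theta(Nq^R)$ states. Every exact finite program with bounded reads has $\Omega(Nq^R)$ states.
2. Suppose that $2^{-Nq^{R/2}}\le\delta\le N^{-3}$. The smallest $\delta$-accurate one-pass sampler has $\Theta(R\log(1/\delta))$ states. The same is true if it must also be exactly private.

*Proof.* The lower bounds in part 1 are Propositions 2.3(a) and 2.4. For the upper bound, store $q^R$ times the running total, which is an integer at most $Nq^R$. At step $i$, write $i$ with probability $b^{u_i}/\sum_{j\le i}b^{u_j}$.

The lower bound in part 2 is Proposition 2.3(b) with $r=\lceil R/2\rceil$. For the upper bound, truncate Algorithm 1 with $B=\lceil C\log(1/\delta)\rceil$, where $C$ is a constant. The hypotheses give $\log\rho=O(R)$ and $\log B=O(R)$, so $L=O(R)$. Since $R\le N$ and $\delta\le N^{-3}$, a large enough $C$ gives $(L+2)2^{-B}\le(1-b)\delta/(2N)$. Now apply Lemma 3.2. $\square$

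The example in the introduction takes $B=1024$ and $L=65{,}566$.

The theorem also applies to exact samplers with unbounded memory. If such a sampler stays within $M$ given states with probability $1-\delta$, then it can be truncated to a $\delta$-accurate sampler with $M+1$ states. The untruncated Algorithm 1 therefore has optimal memory use, up to $O(1)$ bits, at every confidence level $1-\delta$ covered by part 2.

## 4 Implementation

#### Using only fair coins

Algorithm 2 needs three primitives. A uniform integer is drawn by rejection from fair bits. A coin of bias $b^k$ is drawn by flipping up to $k$ coins of bias $a/q$, stopping at the first failure. A binomial variable is drawn by a loop over such coins.

For $n_i$, we add the numbers of fixed points of $\Lambda$ independent random permutations of $t$ elements. The permutations are never stored, since their cycle lengths can be generated one at a time.

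**Proposition 4.1.** For all $N$, $R$ and $0<\delta<1/4$, there is a finite program that reads each utility once, in order, and is exactly private and $\delta$-accurate. It uses
$$O(\log N+\log R+\log\log(1/\delta))$$
bits. In expectation it performs $O(N\log(1/\delta)\log\log(N/\delta))$ operations on words of this size.

The proof appears in the Appendix. In the range of Theorem 3.4(2), this memory is optimal up to a constant factor, since a program also needs $N$ read states. For $N=2^{20}$ and $R=2^{16}$, the choices $\Lambda=100$ and $t=50$ give error below $2^{-128}$, and no counter exceeds $2^{33}$.

#### Very unlikely outcomes

Some applications depend on the probabilities of poor outcomes. Every outcome has probability at least $b^R/N$, so running with accuracy $\delta b^R/N$ gives *relative* error at most $\delta$ on every outcome. This increases the running time, but leaves the memory bound of Proposition 4.1 unchanged.

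#### Comparison with permute-and-flip

Taking $n_i=1$ implements permute-and-flip exactly, in one pass, with $O(\log N+\log R)$ bits. By Proposition 2.4, no number of passes achieves this for the exponential mechanism. When $N$ is of order $R$, the two mechanisms differ exponentially in the memory needed to sample them exactly.

#### Reservoir sampling

Consider the classical problem of keeping one uniform item from a stream of unknown length at most $n$. A finite automaton decides at each arrival whether to replace the stored item. Its transitions may have arbitrary probabilities, but it does not know its position in the stream.

**Proposition 4.2.** For large $n$ and $e^{-\sqrt n}\le\delta\le(\ln n)^{-3}$, the smallest such automaton with total variation error $\delta$ has $\Theta(\log n\cdot\log(1/\delta))$ states.

Thus the optimal memory, in addition to the stored item, is $\log\log n+\log\log(1/\delta)\pm O(1)$ bits. The proof appears in the Appendix.

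## 5 Discussion and future work

The large precision of the base-2 implementation is unavoidable if one wants the exact output distribution from a bounded number of reads. The exact privacy guarantee needs only a few machine words, and the same words can make the sampling error negligible.

Our results concern memory and the output distribution. We have not benchmarked Algorithm 2. Its running time depends on the data, so it would need further protection wherever timing is observable.

Two questions remain open. Our matching bounds do not cover large errors, such as constant $\delta$, where the rank argument fails. We also do not know how much memory an exact sampler needs if it has both many passes and coins of arbitrary real bias, since the proof of Proposition 2.4 relies on fair coins.

## A Appendix

### A.1 Additional Proofs

#### Possible totals

*Proof of Lemma 2.1.* Let $C_j$ be the number of utilities that are at most $j$. Every integer sequence $0\le C_0\le\dots\le C_{r-1}\le n$ can occur. Since $b^v=b^r+(1-b)\sum_{j=v}^{r-1}b^j$, the total weight is
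$$nb^r+(1-b)q^{1-r}Q,\qquad Q=\sum_{j=0}^{r-1}C_ja^jq^{r-1-j}.$$

Put $c=n-qr$. Choose $C_0\in\{0,\dots,c\}$, and for $1\le j<r$ choose $C_j=c+q(j-1)+d_j$ with $d_j\in\{0,\dots,q-1\}$. These choices are always nondecreasing and at most $n$. They give
$$Q=Q_0+C_0q^{r-1}+E,\qquad E=\sum_{j=1}^{r-1}d_ja^jq^{r-1-j},$$
where $Q_0$ is fixed and $0\le E\le qr\cdot q^{r-1}$.

Because $a$ is invertible modulo $q$, the number $E$ takes every residue modulo $q^{r-1}$. Indeed, we can choose $d_{r-1}$ to fix it modulo $q$, then $d_{r-2}$ to fix it modulo $q^2$, and so on.

Given an integer $z\in[qr\cdot q^{r-1},\,cq^{r-1}]$, choose $E\equiv z \pmod{q^{r-1}}$ and $C_0=(z-E)/q^{r-1}$, which lies in $\{0,\dots,c\}$. Then $Q=Q_0+z$. The number of such $z$ is $(n-2qr)q^{r-1}+1\ge nq^{r-1}/2+1$. $\square$

#### One-pass lower bounds

*Proof of Lemma 2.2.* Fix an $n$-tuple of total weight $x_i$ for each $i$. Run the sampler on tuple $i$ followed by tuple $j$, and let $\widetilde P_{ij}$ be the probability that its output lies in the first half. Then $|\widetilde P_{ij}-P_{ij}|\le\delta$, where $P_{ij}=x_i/(x_i+x_j)$.

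*The sampler has low rank.* After $n$ steps, record the state and whether the register holds an index in the first half. The distribution of this pair depends only on $i$. Given the pair, the probability that the final output lies in the first half depends only on $j$. Thus $\operatorname{rank}\widetilde P\le2M$.

*The target has a small inverse.* Put $\beta_i=\prod_{k\ne i}\frac{x_i+x_k}{x_i-x_k}$. By the inversion formula for Cauchy matrices [22], the matrix with entries $1/(x_i+x_j)$ has an inverse with entries $4x_ix_j\beta_i\beta_j/(x_i+x_j)$. Therefore
$$(P^{-1})_{ij}=\frac{4x_i\beta_i\beta_j}{x_i+x_j}.$$
The factors of $|\beta_i|$ equal $\coth(|\ln x_i-\ln x_k|/2)$, and $\coth$ is decreasing on $(0,\infty)$. So
$$\ln|\beta_i|\le2\sum_{k\ge1}\ln\coth\frac{kh}{2}\le\frac2h\int_0^\infty\ln\coth\frac t2\,dt=\frac{\pi^2}{2h}.$$
The integral equals $\pi^2/4$, as follows from the expansion $\ln\coth(t/2)=2\sum_{k\text{ odd}}e^{-kt}/k$. Hence every entry of $P^{-1}$ has absolute value at most $4e^{\pi^2/h}$.

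*Conclusion.* Every row of $P^{-1}(\widetilde P-P)$ has absolute sum at most $4m^2e^{\pi^2/h}\delta<1$. Thus $\widetilde P=P\big(I+P^{-1}(\widetilde P-P)\big)$ is invertible, and $m\le2M$. $\square$

*Proof of Proposition 2.3.* Let $n=N/2$. For (a), Lemma 2.1 with $r=R$ gives at least $Nq^{R-1}/4$ distinct totals. Apply Lemma 2.2 with $\delta=0$.

For (b), put $\theta=1-b$ and
$$k=\left\lfloor\min\left\{\frac{\theta\ln(1/\delta)}{240},\ \frac{nq^{r-1}}4\right\}\right\rfloor,\qquad h=\frac{\theta}{8k}.$$
If $k=0$, then $\log(1/\delta)$ and $R$ are bounded in terms of $\eta$, and the claim follows from $M\ge1$. So assume $k\ge1$.

*One scale.* Lemma 2.1 gives an arithmetic progression of totals in $(0,n]$, with difference $d=\theta q^{1-r}$ and at least $nq^{r-1}/2$ steps. Its largest term $x^*$ therefore exceeds $\theta n/2$. Let $g=\lfloor nq^{r-1}/(4k)\rfloor\ge1$, so that
$$\frac{\theta n}{8k}\le gd\le\frac{\theta n}{4k}.$$
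The $k$ terms $x^*-sgd$, for $0\le s<k$, lie in $(\theta n/4,\,n]$. Their logarithms differ by at least $gd/n\ge h$.

*Many scales.* Adding $j\le R-r$ to every utility multiplies these totals by $b^j$. Let $c$ be the least integer with $b^c\le\theta/8$, and use $j=0,c,2c,\dots$. Different copies are separated by a factor of at least $2>e^h$. We obtain
$$m=k\lceil(R-r+1)/c\rceil\le kR$$
totals whose logarithms differ by at least $h$.

Finally, $k^2\le e^{k/\theta}$ and $8\pi^2+1<80$, so
$$4m^2e^{\pi^2/h}\delta<(2R)^2e^{80k/\theta}\delta\le\delta^{-2/3}\,\delta^{-1/3}\,\delta=1.$$
Lemma 2.2 gives $M\ge k(R-r+1)/(2c)$, which is the claimed bound. $\square$

#### Bounded reads

*Proof of Proposition 2.4.* We first find a common denominator, and then show that it has many prime factors.

*A common denominator.* Let $S$ be the set of coin states from which some read state or halting state can be reached. For $s,s'\in S$, let $A_{ss'}\in\{0,1,2\}$ count the coin outcomes that lead from $s$ to $s'$. From every state of $S$, the chain eventually leaves $S$ with positive probability. So $(A/2)^k\to0$, and
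$$D=|\det(2I-A)|$$
is a positive integer. (If $S$ is empty, take $D=1$.) Every row of $2I-A$ has absolute sum at most 4, so $D\le4^M$. Notice that $D$ does not depend on the input.

Fix a read state or halting state $v$. For a coin state $s$, let $f_s$ be the probability that $v$ is the first non-coin state reached from $s$. Outside $S$ we have $f_s=0$. On $S$, the vector $(2I-A)f$ counts direct transitions to $v$, so it is integral. By Cramer's rule, $f_s\in D^{-1}\mathbb Z$.

On a fixed input, reads are deterministic transitions. A run with at most $T$ reads contains at most $T+1$ stretches of coin flips. Every output probability is thus a finite sum of products of at most $T+1$ numbers of the form $f_s$. It therefore lies in $D^{-(T+1)}\mathbb Z$.

*Its prime factors.* We have
$$p_u(1)=\frac{a^{u_1}q^{R-u_1}}{Z(u)},\qquad Z(u)=\sum_i a^{u_i}q^{R-u_i}.$$
Put $H=Nq^{R-1}/2$. By Lemma 2.1 with $n=N$ and $r=R$, the integer $Z(u)$ takes the values $Na^R+(q-a)Q$ for at least $H$ consecutive integers $Q$.

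Let $\ell\le H$ be a prime that does not divide $aq(q-a)$. Then $\ell$ divides $Z(u)$ for some $u$, and it does not divide the numerator of $p_u(1)$. Since $D^{T+1}p_u(1)$ is an integer, $\ell$ divides $D$. Consequently,
$$\prod_{\ell\le H,\ \ell\text{ prime}}\ell\ \le\ aq(q-a)D\ \le\ q^3\,4^M.$$

Rosser and Schoenfeld [21] show that $\sum_{\ell\le x}\ln\ell>x(1-1/\ln x)$ for $x\ge41$, where the sum is over primes. Here $H\ge2Rq^R\ge6q^3\ge48$, so the product is at least $2^H$. Hence $M\ge H/2-\tfrac32\log q\ge H/4$. $\square$

#### The band sampler

*Proof of Lemma 3.1.* By induction on the steps, $j$ is the first band occupied by the processes seen so far, and $K$ is their number of points in that band. Also, given the processes, the register holds the owner of a uniformly chosen one of these $K$ points.

Now condition only on the union of all $N$ processes. Each point then belongs to $i$ independently with probability $w_i/\sum_jw_j$. This proves exactness.

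For the bound on the state, there are three ways to fail.

1. *The band index exceeds $L$.* The index never increases, so this requires the first process to miss $(0,2^L]$. That has probability at most $e^{-2^L/\rho}\le2^{-B}$.
2. *The count exceeds $B$ in band 0.* The number of points in $I_0$ is Poisson with mean at most 1. It exceeds $B$ with probability at most $1/(B+1)!\le2^{-B}$.
3. *The count exceeds $B$ in a given band $s\in\{1,\dots,L\}$.* Consider the first step at which more than $B$ points have appeared in $(0,2^s]$. For this failure ever to occur, all of those points must lie in the upper half of $(0,2^s]$. The step is determined by the numbers of points in that interval. Given these numbers, the positions are independent and uniform. The probability is therefore at most $2^{-B}$.

A union bound gives $(L+2)2^{-B}$. $\square$

#### The ticket sampler

*Proof of Lemma 3.3.* Fix $n_1,\dots,n_N$. If there are no tickets, the output is constant. Otherwise, we first show that the output is distributed as the owner of the smallest mark.

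*Correctness.* Consider an ideal process that generates the marks. It tracks $m$, the number $K$ of marks in $(0,b^{-m}]$, and the owner of the smallest mark. Call these $K$ marks *live*. We claim that the three variables make the same transitions as in Algorithm 2. We also claim that, given their history, the set of live marks is distributed as $K$ independent uniform points in $(0,b^{-m}]$.

Both claims follow by induction over the tickets:

- If $u_i<m$, the threshold falls from $b^{-m}$ to $b^{-u_i}$. Each live mark survives independently with probability $b^{m-u_i}$, and the survivors are uniform in the smaller interval.
- The new mark is then live with probability $b^{u_i-m}$, in which case it is uniform in $(0,b^{-m}]$. By exchangeability, it is the smallest of the $K$ live marks with probability $1/K$, independently of the set of their values.
- The new mark is always live when $u_i=m$, so $K\ge1$ after every ticket. A mark that is not live is therefore never the smallest.

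*Privacy.* Write the mark of ticket $s$ as $V_sb^{-u(s)}$, where $u(s)$ is the utility of its owner and $V_s$ is uniform in $(0,1]$. Ticket $s$ wins with probability
$$\mathbb E\Big[\min\Big\{1,\ \min_{s'\ne s}V_{s'}\,b^{\,u(s)-u(s')}\Big\}\Big].$$
If every utility changes by at most $\alpha$, the quantity inside the expectation changes by a factor of at most $b^{-2\alpha}=2^{2\alpha\eta}$. Sum over the tickets of an outcome, and then average over $(n_1,\dots,n_N)$.

*Accuracy.* If $n_i$ is Poisson with mean $\Lambda$, the marks of outcome $i$ form a Poisson process of rate $\Lambda b^{u_i}$ on $(0,b^{-u_i}]$. Extend each process independently to $(0,\infty)$. The owner of the first point of the extended processes has distribution $p_u$.

Let $\mu=\min_iu_i$. All the added points lie beyond $b^{-\mu}$. Except with probability $e^{-\Lambda}$, a fixed outcome with utility $\mu$ holds a ticket, and its mark is at most $b^{-\mu}$. In that case the first point is the smallest mark. $\square$

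*Proof of Proposition 4.1.* The number $F$ of fixed points of a uniform permutation of $t$ elements satisfies
$$\Pr[F=k]=\frac1{k!}\sum_{j=0}^{t-k}\frac{(-1)^j}{j!}.$$
For $k\le t$, this differs from $e^{-1}/k!$ by at most $1/(k!\,(t+1-k)!)$. So $F$ is within total variation distance $2^{t+1}/(t+1)!$ of a Poisson variable with mean 1.

To generate $F$, start with $t$ unused elements. Repeatedly remove a cycle whose length is uniform between 1 and the number of unused elements, and count the cycles of length 1. This takes $O(\log t)$ bits and $O(\log t)$ expected steps.

Take $\Lambda=\lceil\ln(2/\delta)\rceil$, and choose $t=O(\log(N/\delta))$ so that $N\Lambda2^{t+1}/(t+1)!\le\delta/2$. Let each $n_i$ be a sum of $\Lambda$ independent copies of $F$. By Lemma 3.3, the program is exactly private and has error at most $e^{-\Lambda}+\delta/2\le\delta$.

The program has a constant number of variables. Apart from the initial symbol $\infty$, each is at most $\max\{R,q,N\Lambda t\}$. This gives the memory bound.

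Since $\mathbb EF=1$, the expected number of tickets is $N\Lambda$. Each ticket is subjected to coins of bias $b$ only until its first failure. It therefore accounts for at most $1/(1-b)$ such coins in expectation. Adding the cost of generating the $n_i$ gives the time bound. $\square$

#### Reservoir sampling

*Proof of Proposition 4.2.* For the upper bound, truncate Algorithm 1 with all weights equal to $1/n$, $\rho=n$ and $B=\lceil3\log(1/\delta)\rceil$. Its transitions do not depend on the position. We have $L=O(\log n)$, and the error $(L+2)2^{-B}$ is at most $\delta$ for large $n$.

For the lower bound, put $h=40/\ln(1/\delta)\ge n^{-1/2}$. Take all the numbers $x_i=\lceil\sqrt n\,e^{2hi}\rceil$, for integers $i\ge0$, that are at most $n/2$. Consecutive ratios are at least $e^{2h}/(1+n^{-1/2})\ge e^h$. Their number $m$ is $\Theta(\ln n\cdot\ln(1/\delta))$, and it is at most $\ln n\cdot\ln(1/\delta)$.

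On a stream of length $x_i+x_j$, a uniform item lies among the first $x_i$ with probability $x_i/(x_i+x_j)$. Given the state after those items, the probability that no later item replaces the stored one depends only on $j$. So the proof of Lemma 2.2 applies. Since $\ln n\le\delta^{-1/3}$,
$$4m^2e^{\pi^2/h}\delta\le4\ln^2(1/\delta)\,\delta^{\,1/3-\pi^2/40}<1$$
for large $n$. The automaton therefore has at least $m/2$ states. $\square$
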